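# Exact Contraction Rates for Quantum Channels under Collective Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strong data-processing inequality (SDPI) constant of any quantum $\chi^2$-divergence bounds the rate at which a primitive channel approaches its fixed point. Even the best of these bounds need not be the true rate, and we ask what it measures. We let a finite-dimensional channel act repeatedly on many copies of a system, and follow each step by a collective correction that restores a full-rank product reference state. For every quantum $f$-divergence with $f''(1)>0$, we show that the slowest contraction rate obtainable in this way equals the minimum, over all quantum $\chi^2$-divergences, of the supremum of the SDPI constant over tensor powers. If $\beta_k$ is the smallest $\chi^2$ SDPI constant of $k$ copies, the rate lies between $\beta_k$ and $\beta_k^{(k+1)/(k+2)}$, and this exponent is optimal for every $k$. In particular, when a primitive channel satisfies one of the quantum detailed-balance conditions, correction multiplies its relaxation time by at most $3/2$, and no smaller constant covers all of these conditions.

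## I. Introduction

An SDPI constant measures how much distinguishability from a reference state can survive one use of a channel. Classically, the $\chi^2$-divergence has the smallest such constant among the $f$-divergences with $f''(1)>0$ [2]. This constant bounds the contraction rate of an ergodic Markov chain, with equality for reversible chains [3].

Quantum theory has a whole family of $\chi^2$-divergences, indexed by a set of functions $g\in\mathcal M_{\rm st}$ [4]. Tan, Tomamichel and George [1] showed that each constant $\eta_{\chi^2_g}$ bounds the contraction rate of a primitive channel under a large class of quantum $f$-divergences. They obtain equality when the divergence is locally $\chi^2_g$ and the channel satisfies $g$-detailed balance. As $g$ is free, one can minimize the bound over it. Without detailed balance the minimum may still be far above the true rate. Is it the exact answer to some other question?

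We show that, after regularization, it answers a question about error correction. Let $\mathcal E$ be a channel and $\sigma$ a reference state. A *corrector* on $k$ copies is a channel $\mathcal R$ with $\mathcal R(\mathcal E(\sigma)^{\otimes k})=\sigma^{\otimes k}$. If $\sigma$ is a Gibbs state fixed by $\mathcal E$, the correctors are the Gibbs-preserving channels. Define

$$
r(\mathcal E,\sigma)=\sup_{k}\,\sup_{\mathcal R}\,\lim_{n\to\infty}\eta_{\mathbb D_f}\big((\mathcal R\circ\mathcal E^{\otimes k})^{\circ n},\sigma^{\otimes k}\big)^{1/n},
\qquad
\beta_k=\min_{g\in\mathcal M_{\rm st}}\eta_{\chi^2_g}(\mathcal E^{\otimes k},\sigma^{\otimes k}).
$$

Thus $r$ is the slowest decay of distinguishability from $\sigma^{\otimes k}$ that correction can arrange, and $\beta_1$ is the best bound in [1]. Our main result is the following.

**Theorem 1.** *Let $\mathcal E$ be a channel between finite-dimensional systems, and let $\sigma$ be a state with $\sigma>0$ and $\mathcal E(\sigma)>0$. Let $\mathbb D_f$ be a quantum $f$-divergence with $f''(1)>0$. Then*

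$$
r(\mathcal E,\sigma)=\lim_{k\to\infty}\beta_k=\min_{g\in\mathcal M_{\rm st}}\ \sup_{k}\ \eta_{\chi^2_g}(\mathcal E^{\otimes k},\sigma^{\otimes k}). \tag{1}
$$

*Moreover, for every $k\ge1$,*

$$
\beta_k\le r(\mathcal E,\sigma)\le \beta_k^{\frac{k+1}{k+2}}. \tag{2}
$$

*For no $k$ can the exponent in (2) be increased, even for primitive channels that satisfy $g$-detailed balance for some $g$, with $\sigma$ the fixed point.*

The theorem assumes neither detailed balance nor any local behavior of $\mathbb D_f$. It says that the $\chi^2_g$ inequalities are the only obstruction to slowing contraction by correction. By (2), the single-copy quantity $\beta_1$ already determines the best relaxation time $-1/\log r$ within a factor $3/2$. Note that the limit in $n$ is taken before the supremum over $k$, and that the corrector keeps no memory between rounds. We do not bound the number of copies it needs.

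Optimizing over $g$ was suggested by George and Tomamichel [5]. Cao and Lu [6] proved that $\eta_{\chi_g^2}$ tensorizes for $g(x)=x^{-1/2}$, and Cao [7] showed that tensorization fails for some other $g$. Our examples show that the minimum over $g$ does not stabilize at any fixed number of copies. Storage under repeated noise has been studied through long-time capacities, e.g. in [8]. To our knowledge, the corrected rate has not been determined before, even classically, where (1) reads $r=\eta_{\chi^2}$. Formula (1) is analogous to the Rota–Strang formula for the joint spectral radius [9], and to the tightness of scaling bounds on the structured singular value after amplification [10].

Our correctors are built from the local asymptotic normality theorem of Kahn and Guţă [11]. Yamaguchi and Tajima [12] combined local asymptotic normality with a conversion criterion for Gaussian models to find conversion rates in the resource theory of asymmetry, and Proposition 6 follows their route. Such conversions are approximate and are used once. The additional work here is to find a perturbation that is slow for all $g$ simultaneously, and to turn an approximate conversion into an actual eigenvalue, which governs arbitrarily many rounds.

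Sections III–V prove Theorem 1, and Section VI gives applications. Three proofs are deferred to the Appendix.

## II. Preliminaries

Systems have finite dimension at least two, except for a Gaussian system in the Appendix. Throughout, $\sigma>0$ and $\tau=\mathcal E(\sigma)>0$. We omit reference states when they are clear. We write $x\lesssim y$ if $x\le Cy$ for a constant $C$ whose dependence is stated, and $x\asymp y$ if also $y\lesssim x$.

**Definition 1.** Let $f:(0,\infty)\to[0,\infty)$ be convex and twice continuously differentiable, with $f(1)=f'(1)=0$. A *quantum $f$-divergence* $\mathbb D_f$ assigns a value in $[0,\infty]$ to each pair of states, in every dimension. It does not increase under channels, and it equals the classical $f$-divergence on commuting pairs. Its SDPI constant is

$$
\eta_{\mathbb D_f}(\mathcal E,\sigma)=\sup_{\rho:\ 0<\mathbb D_f(\rho\|\sigma)<\infty}\frac{\mathbb D_f(\mathcal E(\rho)\|\mathcal E(\sigma))}{\mathbb D_f(\rho\|\sigma)} .
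$$

**Definition 2.** $\mathcal M_{\rm st}$ is the set of operator monotone decreasing functions $g:(0,\infty)\to(0,\infty)$ with $g(1)=1$ and $g(1/x)=xg(x)$. In a basis where $\sigma=\mathrm{diag}(p_i)$, let

$$
\langle X,Y\rangle_{g,\sigma}=\sum_{i,j}\frac{g(p_i/p_j)}{p_j}\,\overline{X_{ij}}\,Y_{ij},
\qquad \chi^2_g(\rho\|\sigma)=\|\rho-\sigma\|_{g,\sigma}^2 .
$$

We use the following standard facts [14], [15].

1. Channels are contractions for these norms, and $\chi_g^2$ is a quantum $f$-divergence for $f(x)=(x-1)^2$.
2. $\mathcal M_{\rm st}$ is convex, and compact under pointwise convergence. It contains
$$g_s(x)=\tfrac12\Big(\tfrac1{sx+1-s}+\tfrac1{(1-s)x+s}\Big),\qquad s\in[0,1].$$
Its least and greatest elements are $g_{\min}=g_{1/2}$ and $g_{\max}=g_0$.
3. By Löwner's theorem, a positive function is operator monotone decreasing exactly when it extends analytically to the upper half-plane with argument in $[-\pi,0]$. Hence $\mathcal M_{\rm st}$ is closed under weighted geometric means and under $g\mapsto 1/(xg(x))$.

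The Kubo–Martin–Schwinger (KMS) function $g_{\rm K}(x)=x^{-1/2}$ has inner product $\langle X,Y\rangle_{\rm K}=\operatorname{Tr}[X^*\sigma^{-1/2}Y\sigma^{-1/2}]$, which is multiplicative under tensor products. With $\Delta_\sigma(X)=\sigma X\sigma^{-1}$ and $w_g(x)=\sqrt x\,g(x)$,

$$
\|X\|_{g}=\|w_g(\Delta_\sigma)^{1/2}X\|_{\rm K}. \tag{3}
$$

Let $V_\sigma$ be the space of traceless complex matrices, and let $T:V_\sigma\to V_\tau$ be the restriction of $\mathcal E$. For Hermitian $A,B$ we have $\|A+iB\|_g^2=\|A\|_g^2+\|B\|_g^2$. Therefore $\eta_g(\mathcal E):=\eta_{\chi^2_g}(\mathcal E,\sigma)$ is the squared operator norm $\|T\|_g^2$. We set $\mu=\eta_{g_{\rm K}}(\mathcal E)$.

**Definition 3.** For a channel $\Phi$ from a system to itself, $\lambda(\Phi)$ is its spectral radius on traceless matrices. The channel is *primitive* if it has a fixed state $\pi>0$ and $\lambda(\Phi)<1$. It satisfies *$g$-detailed balance* if it is self-adjoint for $\langle\cdot,\cdot\rangle_{g,\pi}$.

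## III. General upper bounds on the corrected rate

We need two routine lemmas, both proved in the Appendix. The first removes the divergence from the problem.

**Lemma 2.** *If a channel $\Phi$ fixes $\sigma>0$ and $f''(1)>0$, then $\lim_n\eta_{\mathbb D_f}(\Phi^{\circ n},\sigma)^{1/n}=\lambda(\Phi)^2$.*

Thus $r=\sup_{k,\mathcal R}\lambda(\mathcal R\circ\mathcal E^{\otimes k})^2$. The second lemma describes tensor powers. The norms of $T^{\otimes l}$ refer to $\sigma^{\otimes l}$ and $\tau^{\otimes l}$.

**Lemma 3.** *For $g,h\in\mathcal M_{\rm st}$ and $\theta\in[0,1]$:*

1. *$\eta_g(\mathcal E^{\otimes k})=\max_{1\le l\le k}\|T^{\otimes l}\|_g^2$, and $\|T^{\otimes l}\|_{\rm K}^2=\mu^l$.*
2. *$\|T^{\otimes l}\|_{g^{1-\theta}h^\theta}\le\|T^{\otimes l}\|_g^{1-\theta}\,\|T^{\otimes l}\|_h^{\theta}$.*
3. *$\mu^2\le\beta_1\le\beta_2\le\dots\le\mu$.*

To control all tensor powers from finitely many, we move the optimal $g$ slightly towards $g_{\rm K}$.

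**Theorem 4.** *For every $k\ge 1$, we have $r\le\min_g\sup_j\eta_g(\mathcal E^{\otimes j})\le\beta_k^{(k+1)/(k+2)}$.*

*Proof.* A spectral radius is at most any operator norm. So for a corrector on $j$ copies and any $g$,
$$\lambda(\mathcal R\circ\mathcal E^{\otimes j})^2\le\eta_g(\mathcal R\circ\mathcal E^{\otimes j})\le\eta_g(\mathcal E^{\otimes j}).$$
This gives the first inequality. The minimum exists because a supremum of continuous functions on $\mathcal M_{\rm st}$ is lower semicontinuous.

Now let $g$ attain $\beta_k$, and put $h=g^{1-\theta}g_{\rm K}^\theta$ with $\theta=2/(k+2)$. By Lemma 3, including the bound $\mu\le\beta_k^{1/2}$,

$$
\|T^{\otimes l}\|_h^2\le
\begin{cases}
\beta_k^{1-\theta}\mu^{\theta}\le\beta_k^{1-\theta/2}, & l\le k,\\[2pt]
\mu^{(k+1)\theta}\le\beta_k^{(k+1)\theta/2}, & l>k.
\end{cases}
$$

Both final exponents equal $(k+1)/(k+2)$. ∎

## IV. Tightness of the upper bound

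In this section we prove $r\ge\beta_k$. The perturbation that attains $\eta_g(\mathcal E)$ depends on $g$, so we first find a single perturbation that serves for all $g$.

**Lemma 5.** *There are $m\ge1$ and a nonzero traceless Hermitian $X$ on $m$ copies such that $\|\mathcal E^{\otimes m}(X)\|_g^2\ge\beta_1\|X\|_g^2$ for all $g\in\mathcal M_{\rm st}$.*

*Proof.* Consider the real Hilbert space of traceless Hermitian matrices. A positive operator of unit trace on it has the form $W=\sum_{i=1}^m|X_i\rangle\langle X_i|$. Let
$$F(g,W)=\sum_i\big(\|TX_i\|_g^2-\beta_1\|X_i\|_g^2\big).$$
This depends only on $g$ and $W$, and it is continuous and affine in each. Both variables range over compact convex sets, and $\max_WF(g,W)\ge0$ for every $g$ by the definition of $\beta_1$. The minimax theorem gives one $W$ with $F(g,W)\ge0$ for all $g$.

Take $X=\sum_i\sigma^{\otimes(i-1)}\otimes X_i\otimes\sigma^{\otimes(m-i)}$. Its summands are orthogonal for every $g$, and so are their images. Hence $\|X\|_g^2=\sum_i\|X_i\|_g^2$ and $\|\mathcal E^{\otimes m}(X)\|_g^2=\sum_i\|TX_i\|_g^2$. ∎

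For traceless Hermitian $X$, write $\sigma_k[X]=(\sigma+X/\sqrt k)^{\otimes k}$, which is a state for large $k$. The next result, proved in the Appendix, converts one such family into another.

**Proposition 6.** *Let $\sigma,\tau>0$ be states, and let $X,Y$ be traceless Hermitian with $\|X\|_{g_s,\sigma}<\|Y\|_{g_s,\tau}$ for all $s\in[0,1]$. Then there are channels $\mathcal R_k$ with $\mathcal R_k(\tau^{\otimes k})=\sigma^{\otimes k}$ and*
$$\lim_{k\to\infty}\big\|\mathcal R_k(\tau_k[tY])-\sigma_k[tX]\big\|_1=0\qquad\text{for every }t\in\mathbb R .$$

This will supply approximate eigenvectors of $\mathcal R_k\circ\mathcal E^{\otimes k}$. For non-normal operators of growing dimension, approximate eigenvectors do not in general bound the spectral radius. Here they do, because the noise acts compactly in the limit.

**Proposition 7.** *Suppose $\mu<1$. Let $X\ne0$ be traceless Hermitian and let $0<c<1$. If there are correctors $\mathcal R_k$ with*
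$$\big\|\mathcal R_k\circ\mathcal E^{\otimes k}(\sigma_k[tX])-\sigma_k[ctX]\big\|_1\to0\qquad\text{for every }t\in\mathbb R, \tag{4}$$
*then $r\ge c^2$.*

*Proof.* Following $\mathcal R_k$ by a uniformly random permutation of the copies preserves the hypotheses. So we may assume that its outputs are permutation invariant. All inner products below are KMS inner products.

We first place all values of $k$ in one Hilbert space. Let $\mathcal F_\sigma=\bigoplus_{l\ge0}\mathrm{Sym}^l(V_\sigma)$ be the symmetric Fock space. Since $\sigma$ is a unit vector orthogonal to $V_\sigma$, the map
$$Z\in \mathrm{Sym}^l(V_\sigma)\ \longmapsto\ \binom kl^{-1/2}\sum_{S\subseteq[k],\,|S|=l}Z_S\otimes\sigma^{\otimes S^c}$$
identifies the levels $l\le k$ isometrically with the permutation-invariant matrices on $k$ copies. For $Z\in V_\sigma$, the matrix $(a\sigma+Z/\sqrt k)^{\otimes k}$ has components $a^{k-l}k^{-l/2}\binom kl^{1/2}Z^{\otimes l}$. Suppose that $Z_k\to Z$, $|a_k|\le1$, $a_k\to1$ and $a_k^k\to a$. Dominated convergence then gives, in norm,

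$$
(a_k\sigma+Z_k/\sqrt k)^{\otimes k}\to a\,e(Z),\qquad e(Z):=\bigoplus_{l}Z^{\otimes l}/\sqrt{l!}. \tag{5}
$$

Under this identification, $\mathcal E^{\otimes k}$ acts as $\Gamma=\bigoplus_lT^{\otimes l}$. The corrector acts as a contraction $R_k:\mathcal F_\tau\to\mathcal F_\sigma$, which we extend by zero above level $k$. Pass to a subsequence along which $R_k$ converges in the weak operator topology to some $R$.

We claim that $R\Gamma e(tX)=e(ctX)$. Let $D_k$ be the matrix inside the norm in (4). By (5), $D_k$ is bounded in $\mathcal F_\sigma$ and converges weakly to $R\Gamma e(tX)-e(ctX)$. For Hermitian $A$ with $\operatorname{Tr}[\sigma A]=0$, put
$$u_k=(\sigma^{1/2}e^{iA/\sqrt k}\sigma^{1/2})^{\otimes k}.$$
By (5), $u_k$ converges in norm to $\exp(-\operatorname{Tr}[\sigma A^2]/2)\,e(i\sigma^{1/2}A\sigma^{1/2})$. On the other hand,
$$|\langle u_k,D_k\rangle|=\big|\operatorname{Tr}[(e^{-iA/\sqrt k})^{\otimes k}D_k]\big|\le\|D_k\|_1\to0 .$$
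So the weak limit of $D_k$ is orthogonal to $e(iZ)$ for every traceless Hermitian $Z$. These vectors span a dense subspace: differentiating $e(isZ)$ in $s$ gives all the powers $Z^{\otimes l}$, which span $\mathrm{Sym}^l(V_\sigma)$ by polarization. This proves the claim. Differentiating it at $t=0$ gives
$$R\Gamma X=cX .$$

Finally, choose $\sqrt\mu<\nu<1$ and write $\Gamma=\Gamma_1\Gamma_2$, where $\Gamma_1=\bigoplus_l(T/\nu)^{\otimes l}$ and $\Gamma_2=\bigoplus_l\nu^l\mathbb 1$. Each level is finite-dimensional, so both factors are compact. Hence $\Gamma_2R_k\Gamma_1\to\Gamma_2R\Gamma_1$ in operator norm. The limit is compact and has the nonzero eigenvalue $c$, with eigenvector $\Gamma_2X$.

An isolated eigenvalue of finite multiplicity is stable under norm perturbations [16, §IV.3]. So $\Gamma_2R_k\Gamma_1$ has an eigenvalue $c_k$ with $c_k\to c$. For large $k$, this is a nonzero eigenvalue of $R_k\Gamma_1\Gamma_2=R_k\Gamma$, and thus of $\mathcal R_k\circ\mathcal E^{\otimes k}$. For large $k$ we also have $c_k\ne1$, so trace preservation makes its eigenvector traceless. Therefore $r\ge\lim_k|c_k|^2=c^2$. ∎

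We can now prove the lower bound.

**Theorem 8.** *For every $k\ge1$, we have $r\ge\beta_k$.*

*Proof.* A corrector for $\mathcal E^{\otimes k}$ is also a corrector for $\mathcal E$, so it suffices to treat $k=1$. The Petz map
$$\mathcal P(Y)=\sigma^{1/2}\mathcal E^*(\tau^{-1/2}Y\tau^{-1/2})\sigma^{1/2}$$
is a corrector and is the KMS adjoint of $\mathcal E$. Hence
$$\lambda(\mathcal P\circ\mathcal E)=\mu. \tag{6}$$
This settles the case $\mu=1$, and the case $\beta_1=0$ is trivial.

Otherwise, take $0<c<\sqrt{\beta_1}$ and take $m,X$ from Lemma 5. Then $\|cX\|_g<\|\mathcal E^{\otimes m}(X)\|_g$ for all $g$. Proposition 6, applied to $cX$ and $Y=\mathcal E^{\otimes m}(X)$, gives correctors satisfying (4) for the channel $\mathcal E^{\otimes m}$. This channel also has KMS constant $\mu<1$, so Proposition 7 gives $r\ge c^2$. Let $c\uparrow\sqrt{\beta_1}$. ∎

Theorems 4 and 8 give (2). Letting $k\to\infty$ in the same two theorems gives (1).

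## V. Optimality of the exponent

It remains to prove the last statement of Theorem 1. We use a ladder of energy levels on which single copies can carry coherence up one stretch of the ladder. To return it efficiently takes $k+1$ copies acting together. Implied constants in this section depend only on $k$.

**Theorem 9.** *Fix $k\ge1$. For all small $\varepsilon>0$, there are $g\in\mathcal M_{\rm st}$ and a primitive channel with $g$-detailed balance such that, at its fixed point,*
$$\beta_k\asymp\varepsilon,\qquad r\asymp\varepsilon^{(k+1)/(k+2)} .$$

*Proof.* Let $q=k+1$ and $N=2q^2$. Define the even, $\frac12$-Lipschitz function
$$\varphi(t)=\tfrac12\big[(|t|-N)_+-(|t|-N-1)_+-(|t|-qN)_++(|t|-qN-q)_+\big].$$
For $t\ge0$ it increases on $[N,N+1]$, decreases on $[qN,qN+q]$, and has slope zero elsewhere.

*The function $g$.* Put
$$u_b(x)=\frac{(x+\varepsilon^b)(x+\varepsilon^{-b})}{x(1+\varepsilon^b)(1+\varepsilon^{-b})},\qquad
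w=\Big(\frac{u_N\,u_{qN+q}}{u_{N+1}\,u_{qN}}\Big)^{1/2},\qquad g(x)=\frac{w(x)}{\sqrt x}.$$
Since $u_b(\varepsilon^t)\asymp\varepsilon^{-(|t|-b)_+}$, we have $w(\varepsilon^t)\asymp\varepsilon^{-\varphi(t)}$ for all real $t$. Also $g(1)=1$ and $g(1/x)=xg(x)$.

In the upper half-plane, $2\arg g(z)=-\arg z+\sum_p\pm\arg(z+p)$, where $p$ runs over the eight points $\varepsilon^{\pm b}$. In increasing order of $p$ the signs are $+,-,-,+,+,-,-,+$, and their partial sums lie in $\{-1,0,1\}$. So the bounded harmonic function $\arg g$ has boundary values in $[-\pi,0]$, and $g\in\mathcal M_{\rm st}$.

*The channel.* Take basis states $|0\rangle,\dots,|qN+q\rangle$ and the diagonal state with weights $\pi_t\propto\varepsilon^t$. On diagonal matrices, let $\mathcal E$ be the walk $P$ that steps up with probability $\varepsilon/(1+\varepsilon)$ and down with probability $1/(1+\varepsilon)$. A step that would leave the range is rejected. This walk is reversible for $\pi$.

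For $t\ge1$, let $e_t=(\pi_t\pi_0)^{1/4}|t\rangle\langle0|$ and $e_{-t}=e_t^*$. These vectors are KMS-orthonormal, and $\Delta_\pi e_t=\varepsilon^te_t$. We call $t$ the frequency of $e_t$, so that diagonal matrices have frequency $0$. Set $\mathcal E(e_t)=\sum_{t'}M(t,t')e_{t'}$, where
$$M(t,t')=a\sqrt{\varepsilon\,w(\varepsilon^t)/w(\varepsilon^{t'})}\qquad\text{if }|t-t'|=1\text{ and }\varphi(t)\ne\varphi(t'),$$
and $M(t,t')=0$ otherwise. All remaining matrix units are sent to zero. For a fixed $a>0$, the nonzero entries satisfy

$$
M(t,t')^2\asymp\varepsilon^{1+\varphi(t')-\varphi(t)},\qquad 1+\varphi(t')-\varphi(t)\in\{\tfrac12,\tfrac32\}. \tag{7}
$$

The Choi matrix has diagonal entries $P(t,t')$. Its other nonzero entries are $M(t,t')\varepsilon^{(t'-t)/4}$, which join $|t,t'\rangle$ to $|0,0\rangle$ for $t,t'\geq 1$. By the Schur complement, it is positive semidefinite exactly when
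$$(1+\varepsilon)\,\varepsilon^{-1/2}\sum_{t,t'\ge1}M(t,t')^2\le\frac1{1+\varepsilon}.$$
Since $M(t,t')^2\lesssim a^2\varepsilon^{1/2}$, this holds for some $a>0$ depending only on $k$, which we now fix. So $\mathcal E$ is a channel fixing $\pi$.

In the $g$-orthonormal basis $e_t/\sqrt{w(\varepsilon^t)}$, the matrix of $\mathcal E$ is $a\sqrt\varepsilon$ times a symmetric adjacency matrix. Thus $\mathcal E$ satisfies $g$-detailed balance. The symmetrization of $P$ differs from $|0\rangle\langle0|$ by $O(\sqrt\varepsilon)$, so its nontrivial eigenvalues are $O(\sqrt\varepsilon)$. Hence $\lambda(\mathcal E)\asymp\sqrt\varepsilon$. In particular, $\mathcal E$ is primitive for small $\varepsilon$, and $\beta_k\ge\lambda(\mathcal E)^2\gtrsim\varepsilon$.

*The bound on $k$ copies.* Use a KMS-orthonormal basis of $V_\pi$ made of eigenvectors of $P$ and normalized off-diagonal matrix units. Each nonzero entry of $T$ is a move $t\to t'$ between frequencies, with squared modulus $\lesssim\varepsilon^c$. For diagonal eigenvectors, $t=t'=0$ and $c=1$. Otherwise $c$ is the exponent in (7).

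An entry of $T^{\otimes l}$ consists of $l$ moves $t_i\to t_i'$. Put $S=\sum_i t_i$ and $S'=\sum_i t_i'$. By (3), the corresponding entry in the $g$-orthonormal product basis has squared modulus $\lesssim\varepsilon^E$, where
$$E=\sum_ic_i+\varphi(S)-\varphi(S').$$
We show that $E\ge1$ whenever $l\le k$. For $l=1$ we have $E=1$. In general, the Lipschitz property gives $E\ge\sum_i(c_i-\frac12|t_i'-t_i|)$. Each term is $0$ if $c_i=\frac12$, and is $1$ otherwise. So we may assume that $l\ge2$ and that every $c_i=\frac12$. It then suffices to show $\varphi(S')\le\varphi(S)$.

Each move is now either $\pm(N+1)\to\pm N$, or $\pm t\to\pm(t+1)$ with $qN\le t<qN+q$. Let $m_1$ and $m_2$ be the signed counts of the two kinds, and let $j=m_1+qm_2$. By symmetry, assume $j\ge0$. Then $|m_1|+|m_2|<q$ and $S'-S=m_2-m_1$. Both $S$ and $S'$ lie in the window $[jN-q^2,\,jN+q^2]$. There are three cases.

- If $j\notin\{1,q\}$, then $\varphi$ is constant on the window.
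- If $j=1$, then $(m_1,m_2)=(1,0)$. So $S'=S-1$, and $\varphi$ is nondecreasing on the window.
- If $j=q$, then $(m_1,m_2)=(0,1)$. So $S'=S+1$, and $\varphi$ is nonincreasing on the window.

Hence $E\ge1$. The dimension depends only on $k$, so Lemma 3 gives $\beta_k\le\eta_g(\mathcal E^{\otimes k})\lesssim\varepsilon$.

*The bound on $k+1$ copies.* Take any $h\in\mathcal M_{\rm st}$, and write $v_t=w_h(\varepsilon^t)$ and $\eta=\eta_h(\mathcal E^{\otimes q})$. Testing $T$ on $e_t$ and $T^{\otimes q}$ on $e_{N+1}^{\otimes q}$ gives
$$\eta\gtrsim\varepsilon^{1/2}\frac{v_{t+1}}{v_t}\quad(qN\le t<qN+q),\qquad \eta\gtrsim\varepsilon^{q/2}\frac{v_{qN}}{v_{qN+q}} .$$
In the product of these $q+1$ inequalities the weights cancel, leaving $\eta^{q+1}\gtrsim\varepsilon^q$. Thus $r\ge\beta_{k+1}\gtrsim\varepsilon^{(k+1)/(k+2)}$. The matching upper bound is (2). ∎

This completes the proof of Theorem 1. It also shows that the regularization in (1) cannot be truncated at a fixed number of copies, since correctors on at most $k$ copies achieve at most $\beta_k$.

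## VI. Application to various channels and divergences

We begin with the channels for which the bound in [1] is tight.

**Corollary 10.** *Let $\mathcal E$ be primitive with fixed point $\pi$, and suppose it satisfies $g$-detailed balance for some $g\in\mathcal M_{\rm st}$. Then*
$$\lambda(\mathcal E)^2\le r(\mathcal E,\pi)\le\lambda(\mathcal E)^{4/3}.$$
*The exponent $4/3$ is optimal over this class. If $g=g_{\rm K}$, then $r(\mathcal E,\pi)=\lambda(\mathcal E)^2$.*

*Proof.* Self-adjointness gives $\eta_g(\mathcal E)=\lambda(\mathcal E)^2$, while $\eta_h(\mathcal E)\ge\lambda(\mathcal E)^2$ for every $h$. So $\beta_1=\lambda(\mathcal E)^2$, and we apply (2) and Theorem 9 with $k=1$. For $g=g_{\rm K}$, use $r\le\mu$. ∎

Correction therefore cannot slow a reversible classical chain. Under quantum detailed balance, it can extend the relaxation time by a factor arbitrarily close to $3/2$, but not more.

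Next we extend the classical minimality of $\eta_{\chi^2}$. The single-copy version in [1] requires the divergence to be locally some $\chi^2_g$. After regularization, no such assumption is needed.

**Corollary 11.** *Among all quantum $f$-divergences with $f''(1)>0$, the least value of $\sup_k\eta_{\mathbb D_f}(\mathcal E^{\otimes k},\sigma^{\otimes k})$ is $r(\mathcal E,\sigma)$. It is attained by some $\chi^2_g$. On a single copy, each of these divergences satisfies $\eta_{\mathbb D_f}(\mathcal E,\sigma)\ge\mu^2$.*

*Proof.* By data processing, $\eta_{\mathbb D_f}((\mathcal R\circ\mathcal E^{\otimes k})^{\circ n})\le\eta_{\mathbb D_f}(\mathcal E^{\otimes k})^n$. Take $n$th roots, and use (1) for the first two claims and (6) for the last. ∎

For several common classes of channels, one copy determines the rate.

**Corollary 12.** *In each of the following cases, $r=\beta_1=\eta_g(\mathcal E)$ for the stated $g$.*

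1. *All outputs of $\mathcal E$ commute with $\tau$, and $g=g_{\max}$.*
2. *$\mathcal E$ is unchanged by first pinching onto the eigenspaces of $\sigma$, and $g=g_{\min}$.*
3. *$\mathcal E\circ\Delta_\sigma=\Delta_\tau\circ\mathcal E$, and $g$ is arbitrary. This includes classical channels with a diagonal reference state.*

*Proof.* In case 1, the norm of an output of $T^{\otimes l}$ does not depend on $g$, so $\|T^{\otimes l}\|_g$ decreases with $g$. In case 2, it suffices to consider inputs that are pinched on each copy. Their norms do not depend on $g$, so $\|T^{\otimes l}\|_g$ increases with $g$. In case 3, $\|T^{\otimes l}\|_g$ is independent of $g$ by (3).

In all three cases, the stated $g$ attains $\beta_1$ and satisfies $\|T^{\otimes l}\|_g^2\le\mu^l\le\beta_1$ for $l\ge2$. Now apply Theorem 1. ∎

The tensorization in case 1 goes back to [6] for quantum-to-classical channels. For an example, let $\mathsf X,\mathsf Z$ be Pauli matrices, let $0<z<1$ and $0<b\le1-z$, and define on qubit states
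$$\mathcal E(\rho)=\tfrac12\big(\mathbb 1+(z+b\operatorname{Tr}[\rho\mathsf X])\mathsf Z\big).$$
Every state reaches the fixed point $\frac12(\mathbb 1+z\mathsf Z)$ in two steps, so the uncorrected rate is $0$. The corrected rate is $\eta_{g_{\max}}(\mathcal E)=b^2$.

Finally, no closed subfamily can replace $\mathcal M_{\rm st}$ in (1).

**Proposition 13.** *For every nonempty closed $\mathcal G\subsetneq\mathcal M_{\rm st}$, there is a primitive channel with $r=\beta_1<\min_{g\in\mathcal G}\eta_g(\mathcal E)$ at its fixed point.*

*Proof.* Pick $h\notin\mathcal G$. By compactness, there are $x_1,\dots,x_d\in(0,1)$ such that each $g\in\mathcal G$ differs from $h$ at some $x_i$. Let $\pi\propto\mathrm{diag}(1,x_1,\dots,x_d)$. Choose a traceless Hermitian $X$ with no zero entries and $\|X\|_h=1$. For small $\varepsilon>0$, the map
$$\mathcal E(\rho)=\operatorname{Tr}[\rho]\,\pi+\varepsilon\langle X,\rho\rangle_hX$$
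is a primitive channel, because its Choi matrix is positive definite at $\varepsilon=0$.

Let $\omega_{ij}$ be the summands of $\|X\|_h^2$, and let $y_{ij}=(g/h)(\pi_i/\pi_j)$. Since $T$ has rank one,
$$\eta_g(\mathcal E)=\varepsilon^2\Big(\sum\omega_{ij}y_{ij}\Big)\Big(\sum\omega_{ij}/y_{ij}\Big)\ge\varepsilon^2 .$$
Equality holds for $g=h$. It fails for $g\in\mathcal G$, since $y_{ii}=1$ and $y$ is not constant.

Let $\kappa$ be the condition number of $\pi$. The bounds $g_{\min}\le h\le g_{\max}$ give $\kappa^{-l/2}\le w_h\le\kappa^{l/2}$ on the spectrum of $\Delta_\pi^{\otimes l}$. By (3), $\mu\le\kappa\varepsilon^2$ and $\|T^{\otimes l}\|_h^2\le(\kappa\mu)^l\le(\kappa\varepsilon)^{2l}$. For $\varepsilon\le\kappa^{-2}$ and $l\ge2$, this is at most $\varepsilon^2$. Hence $r=\beta_1=\varepsilon^2$. ∎

## References

[1] M. S. Tan, M. Tomamichel, and I. George, "Tight contraction rates for primitive channels under quantum $f$-divergences," arXiv:2605.06452.

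[2] M. Raginsky, "Strong data processing inequalities and $\Phi$-Sobolev inequalities for discrete channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[3] A. Makur and L. Zheng, "Comparison of contraction coefficients for $f$-divergences," *Probl. Inf. Transm.*, vol. 56, 2020.

[4] K. Temme, M. J. Kastoryano, M. B. Ruskai, M. M. Wolf, and F. Verstraete, "The $\chi^2$-divergence and mixing times of quantum Markov processes," *J. Math. Phys.*, vol. 51, 2010.

[5] I. George and M. Tomamichel, "A unified approach to quantum contraction and correlation coefficients," arXiv:2505.15281.

[6] Y. Cao and J. Lu, "Tensorization of the strong data processing inequality for quantum chi-square divergences," *Quantum*, vol. 3, 2019.

[7] Y. Cao, "Counterexamples to the tensorization property of strong data processing inequalities for quantum divergences," arXiv:2608.13204.

[8] O. Fawzi, M. Rahaman, and M. Taheri, "Capacities of quantum Markovian noise for large times," arXiv:2408.00116.

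[9] G.-C. Rota and G. Strang, "A note on the joint spectral radius," *Indag. Math.*, vol. 22, 1960.

[10] H. Bercovici, C. Foias, and A. Tannenbaum, "Structured interpolation theory," *Oper. Theory Adv. Appl.*, vol. 47, 1990.

[11] J. Kahn and M. Guţă, "Local asymptotic normality for finite dimensional quantum systems," *Commun. Math. Phys.*, vol. 289, 2009.

[12] K. Yamaguchi and H. Tajima, "Quantifying symmetry breaking with metric adjusted quantum geometric tensors," arXiv:2609.11926.

[13] Y. Ameur, "The Calderón problem for Hilbert couples," *Ark. Mat.*, vol. 41, 2003.

[14] D. Petz, "Monotone metrics on matrix spaces," *Linear Algebra Appl.*, vol. 244, 1996.

[15] F. Hiai, H. Kosaki, D. Petz, and M. B. Ruskai, "Families of completely positive maps associated with monotone metrics," *Linear Algebra Appl.*, vol. 439, 2013.

[16] T. Kato, *Perturbation Theory for Linear Operators*. Springer, 1976.

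[17] L. Dammeier and R. F. Werner, "Quantum-classical hybrid systems and their quasifree transformations," *Quantum*, vol. 7, 2023.

[18] N. Datta and R. Renner, "Smooth entropies and the quantum information spectrum," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

## Appendix

**Proof of Lemma 2.** Constants here depend on $f$ and $\sigma$. Let $\psi(u)=u^2$ for $0\le u\le2$ and $\psi(u)=4u-4$ for $u\ge2$. Convexity of $f$ and $f''(1)>0$ give $f(x)\gtrsim\psi(|x-1|)$. Measuring the sign of $\rho-\sigma$ and applying Jensen's inequality yields
$$\mathbb D_f(\rho\|\sigma)\gtrsim\|\rho-\sigma\|_1^2\qquad\text{for all states }\rho.$$

For the reverse bound, write $\rho-\sigma=\delta(\omega_+-\omega_-)$ with orthogonal states $\omega_\pm$. Let $b=\lambda_{\min}(\sigma)/2$, and suppose $\|\rho-\sigma\|_1=2\delta\le b$. Since $\sigma\ge b(\omega_++\omega_-)$, one preparation channel maps $(b+\delta,b-\delta,1-2b)$ to $\rho$ and $(b,b,1-2b)$ to $\sigma$. Hence
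$$\mathbb D_f(\rho\|\sigma)\le bf(1+\delta/b)+bf(1-\delta/b)\lesssim\|\rho-\sigma\|_1^2 .$$

Let $N_n$ be the norm of $\Phi^{\circ n}$ on traceless Hermitian matrices with the trace norm. Taking $\rho$ near $\sigma$ gives $\eta_{\mathbb D_f}(\Phi^{\circ n})\gtrsim N_n^2$. If $\lambda(\Phi)<1$, then for large $n$ all outputs lie within $b$ of $\sigma$, so $\eta_{\mathbb D_f}(\Phi^{\circ n})\lesssim N_n^2$. If $\lambda(\Phi)=1$, we use $\eta_{\mathbb D_f}\le1$ instead. Gelfand's formula $N_n^{1/n}\to\lambda(\Phi)$ finishes the proof. ∎

**Proof of Lemma 3.** The traceless matrices on $k$ copies decompose into the subspaces $V_\sigma^{\otimes S}\otimes\sigma^{\otimes S^c}$, over nonempty $S\subseteq[k]$. These subspaces are KMS-orthogonal and invariant under $\Delta_\sigma^{\otimes k}$. By (3), they are orthogonal for every $g$. The same holds for $\tau$, and $\mathcal E^{\otimes k}$ acts between corresponding summands as $T^{\otimes|S|}$. Together with multiplicativity of the KMS norm, this proves Item 1.

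For Item 2, let $v_z=(w_g^{1-z}w_h^z)^{1/2}$ and apply the three-lines theorem to
$$v_z(\Delta_\tau^{\otimes l})\,T^{\otimes l}\,v_z(\Delta_\sigma^{\otimes l})^{-1},$$
noting that imaginary powers act as KMS unitaries.

For Item 3, take $h(x)=1/(xg(x))$, so that $\sqrt{gh}=g_{\rm K}$. Item 2 gives $\mu^2\le\eta_g(\mathcal E)\eta_h(\mathcal E)\le\eta_g(\mathcal E)$. The other inequalities follow from Item 1. ∎

**Proof of Proposition 6.** We first construct channels $\mathcal R_k^0$ that satisfy the limit statement. We then modify them to map $\tau^{\otimes k}$ exactly to $\sigma^{\otimes k}$.

*Step 1: Reduction to simple spectra.* Choose states $\xi,\xi'$ with simple spectra that commute with $\tau,\sigma$, respectively. For small $\delta>0$, set
$$\tau'=(1-\delta)\tau+\delta\xi,\quad Y'=(1-\delta)Y,\quad \sigma'=\frac{\sigma-\delta\xi'}{1-\delta},\quad X'=\frac X{1-\delta}.$$
Then $\tau'$ and $\sigma'$ are full-rank states with simple spectra. The strict inequalities persist, by continuity and compactness of $[0,1]$. Mixing with $\xi$ is a channel taking $\tau+tY$ to $\tau'+tY'$. Mixing with $\xi'$ takes $\sigma'+tX'$ to $\sigma+tX$. So in constructing $\mathcal R_k^0$, we may assume that both spectra are simple.

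*Step 2: A linear map between observables.* This step is Ameur's theorem on Hilbert couples [13] in the form we need; compare the Gaussian criterion in [12]. We include a short proof.

Choose bases $(A_a)$ and $(B_a)$ of the Hermitian matrices with mean zero in $\sigma$ and in $\tau$, respectively. Let
$$C_{ab}=\operatorname{Tr}[\sigma A_aA_b],\quad D_{ab}=\operatorname{Tr}[\tau B_aB_b],\quad x_a=\operatorname{Tr}[XA_a],\quad y_a=\operatorname{Tr}[YB_a].$$
The matrices $C,D$ are positive definite, and the vectors $x,y$ are real. Put $C_s=sC+(1-s)\overline C$, and define $D_s$ likewise. Then $\|X\|_{g_s,\sigma}^2=x^{\mathsf T}C_s^{-1}x$. Indeed, both sides equal the maximum over complex $A$ of
$$2\operatorname{Re}\operatorname{Tr}[XA]-s\operatorname{Tr}[\sigma A^*A]-(1-s)\operatorname{Tr}[\sigma AA^*],$$
which is attained at a matrix of mean zero. The hypothesis therefore gives $x^{\mathsf T}C_s^{-1}x\le y^{\mathsf T}D_s^{-1}y$ for all $s$. We claim that there is a real matrix $L$ with

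$$
L^{\mathsf T}DL\le C,\qquad L^{\mathsf T}y=x. \tag{8}
$$

Let $\mathcal L$ be the set of complex matrices with $L^*DL\le C$ and $L^*\overline DL\le\overline C$. It is compact, convex and closed under complex conjugation. So it suffices to find $L\in\mathcal L$ with $L^{\mathsf T}y=x$ and take its real part. By separation, we must show that
$$\max_{L\in\mathcal L}2\operatorname{Re}y^{\mathsf T}Lv\ge2\operatorname{Re}x^{\mathsf T}v\qquad\text{for every complex }v.$$
The point $L=0$ is strictly feasible. By Lagrange duality, the maximum is thus the infimum over $P,Q>0$ of

$$
\operatorname{Tr}[PC+Q\overline C]+\sup_L\Big(2\operatorname{Re}y^{\mathsf T}Lv-\operatorname{Tr}[PL^*DL+QL^*\overline DL]\Big). \tag{9}
$$

Choose a basis $(u_i)$ with $P=\sum s_iu_iu_i^*$ and $Q=\sum(1-s_i)u_iu_i^*$, and write $v=\sum v_iu_i$. The vectors $Lu_i$ vary independently, so the supremum in (9) equals
$$\sum_i|v_i|^2y^{\mathsf T}D_{s_i}^{-1}y\ \ge\ \sum_i|v_i|^2x^{\mathsf T}C_{s_i}^{-1}x\ \ge\ \sum_i\big(2\operatorname{Re}(v_ix^{\mathsf T}u_i)-u_i^*C_{s_i}u_i\big).$$
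The last sum is $2\operatorname{Re}x^{\mathsf T}v-\operatorname{Tr}[PC+Q\overline C]$. Hence (9) is at least $2\operatorname{Re}x^{\mathsf T}v$, and (8) follows.

*Step 3: Passing through a Gaussian system.* Associate to $\sigma$ the classical-quantum system with canonical variables $\widehat A$. They depend linearly on the mean-zero Hermitian matrices $A$, and satisfy $[\widehat A,\widehat B]=\operatorname{Tr}(\sigma[A,B])$. Let $\gamma_{\sigma,X}$ be the Gaussian state in which $e^{i\widehat A}$ has expectation
$$\exp\big(i\operatorname{Tr}[XA]-\tfrac12\operatorname{Tr}[\sigma A^2]\big).$$
If $\sigma$ has eigenvalues $p_1>p_2>\cdots$, this is a classical normal distribution together with one oscillator for each $i<j$. That oscillator is thermal with Boltzmann factor $p_j/p_i$, and is displaced by $X_{ji}/\sqrt{p_i-p_j}$.

We use the following result [11, Theorem 4.3]. *If $\sigma>0$ has simple spectrum, there are channels $\mathcal T_k^\sigma$ and $\mathcal S_k^\sigma$ such that, for every traceless Hermitian $X$,*
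$$\|\mathcal T_k^\sigma(\sigma_k[X])-\gamma_{\sigma,X}\|_1\to0,\qquad\|\mathcal S_k^\sigma(\gamma_{\sigma,X})-\sigma_k[X]\|_1\to0 .$$
The parametrization in [11] agrees with ours up to $O(1/k)$ per copy. This does not affect the limits, because it changes the product state by $(1+O(k^{-2}))^k-1\to0$ in KMS $\chi^2$-divergence.

Regard $L$ as a map from mean-zero observables of $\sigma$ to those of $\tau$. The first condition in (8) is the complete positivity condition for the Gaussian channel $\Lambda$ defined by [17]
$$\Lambda^*(e^{i\widehat A})=e^{i\widehat{LA}}\exp\big(-\tfrac12\operatorname{Tr}[\sigma A^2]+\tfrac12\operatorname{Tr}[\tau(LA)^2]\big).$$
The second condition gives $\Lambda(\gamma_{\tau,tY})=\gamma_{\sigma,tX}$ for all $t$. The channel also preserves the property that the classical part has a density. Indeed, states dominated by a multiple of $\gamma_{\tau,0}$ are norm dense among such states, and their images are dominated by multiples of $\gamma_{\sigma,0}$. Thus $\mathcal R_k^0=\mathcal S_k^\sigma\circ\Lambda\circ\mathcal T_k^\tau$ is a channel satisfying the limit statement.

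*Step 4: Restoring the reference state exactly.* We return to the original states and use a construction of Datta and Renner [18]. Put
$$\omega=\sigma^{\otimes k},\quad\alpha=\mathcal R_k^0(\tau^{\otimes k}),\quad H=(\alpha-\omega)_+,\quad G=\omega^{1/2}(\omega+H)^{-1/2}.$$
The case $t=0$ of the limit statement gives $\operatorname{Tr}H\to0$. The operator $G$ is a contraction, and $G\alpha G^*\le\omega$. Let $\zeta$ be the normalization of $\omega-G\alpha G^*$, or any state if this difference is zero. Then
$$\mathcal C(\rho)=G\rho G^*+\operatorname{Tr}[(\mathbb 1-G^*G)\rho]\,\zeta$$
is a channel with $\mathcal C(\alpha)=\omega$.

Let $B=\mathbb 1-(G+G^*)/2$. Then $0\le B\le2$ and $(\mathbb 1-G)^*(\mathbb 1-G)\le2B$. Operator monotonicity of the square root gives
$$\operatorname{Tr}[\omega B]\le\operatorname{Tr}[(\omega+H)B]=1+\operatorname{Tr}H-\operatorname{Tr}[\omega^{1/2}(\omega+H)^{1/2}]\le\operatorname{Tr}H .$$
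For $\rho=\sigma_k[tX]$, the quantity $\|\rho\|_{{\rm K},\omega}^2=(1+t^2\|X\|_{\rm K}^2/k)^k$ is bounded in $k$. By Cauchy–Schwarz,
$$\operatorname{Tr}[\rho B]\le\|\rho\|_{{\rm K},\omega}\operatorname{Tr}[\omega B^2]^{1/2}\le\|\rho\|_{{\rm K},\omega}\sqrt{2\operatorname{Tr}H}\to0 .$$
It follows that
$$\|G\rho G^*-\rho\|_1\le2\|(\mathbb 1-G)\rho^{1/2}\|_2\le2\sqrt{2\operatorname{Tr}[\rho B]}\to0,$$
and so $\|\mathcal C(\rho)-\rho\|_1\to0$. The channels $\mathcal R_k=\mathcal C\circ\mathcal R_k^0$ have both required properties. ∎
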